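# The Optimal Regret of Locally Differentially Private Data Markets with Heterogeneous Costs

Claude

*Autonomous unpublished manuscript*

**Abstract**—A collector who buys personal data at posted prices must learn what owners will accept, although their records and costs are private. Existing analyses under local differential privacy (LDP) assume that the record determines the cost, or that the response to a price has a parametric or concave form. We let the cost be a linear function of the record plus a personal term with an arbitrary unknown distribution, and we determine the minimax regret. For fixed dimension, every horizon $T$ and every budget $\epsilon\le 1$, it equals
$$\min\{T,\;T^{5/7}\epsilon^{-2/7}+T^{7/10}\epsilon^{-2/5}+T^{1/2}\epsilon^{-1}\}$$
up to logarithmic factors. Local privacy therefore raises the regret exponent from $2/3$ to $5/7$. We also prove that the usual design, which privatizes the realized offer and decision, has the worse minimax regret $\min\{T,T^{5/7}\epsilon^{-4/7}\}$. Our mechanism avoids this loss by using a privately drawn offer as privacy noise. It runs in polynomial time, learns from one bit per owner, and allows adversarial records.

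**Index Terms**—Local differential privacy, personal data market, contextual pricing, minimax regret

## 1 Introduction

In a personal data market, the price an owner demands depends on the record she is selling. Her answer to an offer can therefore disclose the record before any data changes hands. Xiao, Li and Zhang [1] asked how an untrusted collector can learn profitable prices when both records and trading behavior are protected by LDP. They obtained regret $\tilde O(T^{5/6})$ for costs that are exactly linear in the record, assuming i.i.d. well-conditioned records sold in bundles of size at least $T^{1/3}$.

Two people with the same record rarely demand the same price. We therefore add to the linear cost a personal term whose distribution is unknown. The collector must now learn a whole acceptance curve, and owners with different records should be offered different markups over their expected costs.

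Earlier work on this question falls into two groups. The first allows an unknown distribution but gives no privacy. There the optimal regret is $\tilde\Theta(T^{2/3})$ [2], [3], [4]. The second gives LDP but assumes a parametric demand model [5] or a strongly concave revenue function [6]. To our knowledge, the optimal regret with both LDP and an unknown distribution has not been determined.

The following heuristic explains the exponent we find. To lose only $\Delta$ per round, the collector must measure acceptance to accuracy $\Delta$ at $1/\Delta$ markups. A given markup may be nearly optimal for only a $\sqrt\Delta$ fraction of the owners, and he cannot see who they are. Its signal is diluted to $\Delta^{3/2}$ and takes $\Delta^{-3}$ rounds to detect. He can test $\Delta^{-1/2}$ markups at once, so he needs $T\approx\Delta^{-7/2}$, which gives regret $T^{5/7}$.

Our contributions are as follows.

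- We give a mechanism that attains the rate in the abstract. It needs no bundles, no covariance condition and no regularity of the cost distribution.
- We show that a single private offer can exactly simulate a randomized response about an owner's answers to $\lceil1/\epsilon\rceil$ different offers. As a result, the leading regret term is $T(\epsilon T)^{-2/7}$, where one would expect $T(\epsilon^2T)^{-2/7}$.
- We prove a matching lower bound for all $T$ and $\epsilon\le1$. It holds even with one i.i.d. feature, a known linear part and a bounded cost density.
- We determine the minimax regret of mechanisms that privatize the realized offer and decision.

## 2 System Model and Problem Formulation

### 2.1 System Model

A collector meets $T\ge2$ owners, one per round. Owner $t$ has a record with features $x_t\in\mathbb R^d$, where $\|x_t\|_2\le1$. The record is worth $v_t$ to the collector, and an app on her device knows $(x_t,v_t)$. Her cost is
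$$c_t=u_t+\xi_t,\qquad u_t=w^{*\top}x_t .$$
The vector $w^*$ is unknown, with $\|w^*\|_2\le W$ for a known $W\ge1$. The $\xi_t$ are i.i.d. with mean zero and unknown distribution function $F$, which may have atoms. The cost model of [1] is the case $\xi_t=0$. An adversary may choose $(x_t,v_t)$ from the entire past, before $\xi_t$ and the coins of round $t$ are drawn.

**Assumption 1.** *Almost surely, $0\le c_t\le v_t\le1$.*

In each round, the collector publishes an offer rule $\pi(dp\mid x,v)$ and a reporting rule $K(\cdot\mid x,v,p,a)$. Both may depend on earlier messages and on public coins. The app draws a price $p_t$ from $\pi$, and the owner answers $a_t=\mathbf 1\{p_t\ge c_t\}$. A negative price amounts to no offer. The app then sends a message drawn from $K$, and the collector sees only this message.

Reading $v-c$ as a buyer's valuation and $v-p$ as a selling price gives the usual contextual pricing problem, so our results apply to selling as well.

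### 2.2 Preliminaries

**Definition 1. ($\epsilon$-LDP).** *Let $Q(\cdot\mid x,v,c)$ be the law of the message of an owner with private information $(x,v,c)$. A mechanism is $\epsilon$-LDP if, in every round, for all pairs of inputs and all events $E$,*
$$Q(E\mid x,v,c)\le e^\epsilon Q(E\mid x',v',c').$$
*It is outcome $\epsilon$-LDP if $K$ itself satisfies this inequality as a function of $(x,v,p,a)$.*

Outcome LDP implies LDP and is the customary design in private bandits, e.g., [7]. Both notions protect the record and the cost, and hence the answer the owner would give to any fixed price. Throughout, $0<\epsilon\le1$.

For $|Y|\le\kappa$, let $\mathrm{Bit}_\kappa(Y)\in\{\pm1\}$ be a random sign with conditional mean $Y/\kappa$.

**Lemma 1.** *Suppose $|\mathbb E[Y\mid x,v,c]|\le y_0$ for all inputs and public coins, and $\kappa\ge(2\lceil1/\epsilon\rceil+1)y_0$. Then sending $\mathrm{Bit}_\kappa(Y)$ is $\epsilon$-LDP. If $|Y|\le y_0$ always, it is outcome $\epsilon$-LDP.*

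Delivery and payment can be attached to such a bit.

**Proposition 1.** *If a one-bit message is $\epsilon$-LDP, then appending the output of any $\epsilon'$-LDP channel applied to $(x,v,p,a)$ gives an $(\epsilon+\epsilon')$-LDP message.*

For example, the app can deliver a perturbed record if $a=1$ and a perturbed dummy if $a=0$. The transfer can be an unbiased randomized-response estimate of $ap$. Like the debiased price in [1], this transfer may be negative, and we assume risk-neutral parties. Reserving half the budget for settlement changes only constants, so we discuss only the learning bit.

### 2.3 Problem Statement

**The collector's objective.** Define
$$g_s(\theta)=(\theta-s)_+F(s),\qquad V(\theta)=\sup_{s\in\mathbb R}g_s(\theta).$$
Assumption 1 implies $u_t\in[0,1]$ and $|\xi_t|\le1$. The function $V$ is nonnegative and convex, with slopes in $[0,1]$. A collector who knows $w^*$, $F$ and $(x_t,v_t)$ earns $V(v_t-u_t)$ in expectation. We seek to minimize
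$$R(T)=\mathbb E\sum_{t=1}^T\big[V(v_t-u_t)-a_t(v_t-p_t)\big].$$

**Organization.** Section 3 gives the collector's algorithm. Sections 4 and 5 give the owner's two perturbation schemes, and Section 6 states the guarantees. Proofs are in the appendix. The notation $\tilde O$ hides powers of $\log T$, and $C_0$ is a sufficiently large absolute constant. Table 1 lists the parameters.

TABLE 1. Parameters.

| Symbol | Meaning | Range |
|---|---|---|
| $m$ | offers simulated by one report | integer in $[1,T]$ |
| $\kappa$ | scale of the reported bit | $\kappa\ge2m+1$ |
| $\alpha$ | exploration probability | $[1/T,1/2]$ |
| $\Delta$ | finest markup grid | power of two in $[1/T,1]$ |
| $\Lambda$ | number of dyadic levels | $\lceil\log_2T\rceil+1$ |

## 3 Online Learning Algorithm for Collector

### 3.1 A Naive Online Learning Approach

Suppose that $w^*$ is known and $\epsilon$ is constant. Testing every markup on a grid of width $h$ and then committing costs about $h^{-3}+Th$, which is $T^{3/4}$ at best. Treating the rounded expected cost as a context and applying the optimal tabular bound of [7] gives $h^{-3/2}\sqrt T+Th$, which is $T^{4/5}$ at best.

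Neither approach uses the convexity of $V$. A convex function with bounded slopes on a bounded interval is within $\gamma$ of a function with $O(\gamma^{-1/2})$ linear pieces [8]. We group owners according to such pieces.

### 3.2 Our Online Learning Algorithm

**Types and markups.** Section 4 maintains an estimate $\hat w$ and a width $r(\cdot)$ for which, with high probability,
$$|x^\top(\hat w-w^*)|\le r(x).\tag{1}$$
The app privately computes three quantities:

- $\bar u$, the projection of $x^\top\hat w+r(x)$ onto $[0,1]$;
- the *type* $\theta=v-\bar u\in[-1,1]$;
- the *scale* $h$, the smallest number in $\{1,\frac12,\dots,\Delta\}$ that is at least $\min\{1,2r(x)\}$.

Offering *markup* $s$ means offering the price $p(s)=\min\{v,\bar u+s\}$. Put $e=\bar u-u$. Since the price $v$ is always accepted, markup $s$ is accepted with probability $F(s+e)$. Under (1) we have $0\le e\le h$, so the expected regret of this offer is at most
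$$V(\theta)-g_s(\theta)+h.\tag{2}$$

**Segments.** A *segment* consists of a dyadic subinterval $I$ of $[-1,1]$, a nonempty set $S$ of markups, and a depth $l$. Write $\gamma=2^{-l}$. For each scale $h$, the collector keeps open segments whose intervals partition $[-1,1]$. He starts with the single segment $I=[-1,1]$, $S=h\mathbb Z\cap[-1,1]$, $l=0$. An owner belongs to the open segment of her scale that contains her type.

Let $n$ be the number of exploitation rounds whose owner has belonged to a given segment. Let $A_s$ be the sum of $F(s+e_t)$ over those rounds. Section 5 supplies counters that satisfy, with high probability,
$$|\hat n-n|\le\rho,\qquad|\hat A_s-A_s|\le\rho\ \ (s\in S),\qquad \rho=C_0\kappa\Lambda^2\sqrt{T\lceil|S|/m\rceil}.\tag{3}$$
Let $\hat F(s)$ be $\hat A_s/\hat n$ projected onto $[0,1]$, or zero if $\hat n\le0$. Put
$$\hat g_s(\theta)=(\theta-s)_+\hat F(s),\qquad \hat V=\max_{s\in S}\hat g_s .$$
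The *default markup* of type $\theta$ is $s^\circ=h+\arg\max_{s\in S}\hat g_s(\theta)$.

**Refinement.** A segment is *final* if $\gamma\min\{1,|S|/m\}\le\Lambda h$. Final segments stay open. Any other segment is closed and refined as soon as $\hat n\ge17\rho/\gamma$. For $P\subseteq I$, let
$$S(P)=\{s\in S:\ \hat V-\hat g_s\le4\gamma\text{ somewhere on }P\}.$$
Starting from $I$, recursively bisect every interval $P$ for which some $s\in S(P)$ has $\hat V-\hat g_s>17\gamma$ somewhere on $P$. Each resulting interval $P$ becomes a segment with markups $S(P)+h$, depth $l+1$ and zero counters. The shift by $h$ protects against jumps of $F$.

> **Algorithm 1** Private Offers with Segment Elimination (POSE)
>
> 1. Initialize the estimator of Section 4 and one segment per scale.
> 2. In each round, publish the current state and toss a public coin.
> 3. With probability $\alpha$, run an exploration round (Section 4) and update $\hat w$ and $r$.
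> 4. Otherwise, run an exploitation round (Section 5) and update all counters. Refine each non-final segment with $\hat n\ge17\rho/\gamma$.

A non-final segment has $\gamma>\Lambda h\ge2/T$. Hence every segment has $\gamma\ge1/T$ and $l+1\le\Lambda$. Since $\hat V-\hat g_s$ is 1-Lipschitz, only intervals longer than $13\gamma$ are bisected. The number of segments and the running time are therefore polynomial in $T$ and $d$.

**Bounding the learning gap.** Call the run *accurate* as long as (1) and (3) have always held. Let $\mu=V''$, a measure of total mass at most one. Let $3P$ be the open interval with the same center as $P$ and three times its length. A dyadic interval $P$ is *$\gamma$-curved* if $|P|\,\mu(3P)\ge\gamma$.

**Lemma 2.** *While the run is accurate, every segment has the following properties.*

*(a) $V-\max_{s\in S}g_s\le(l+1)h$ on $I$.*

*(b) $V-g_s\le42\gamma$ on $I$ for every $s\in S$.*

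*(c) $V(\theta)-g_{s^\circ}(\theta)\le(\Lambda+1)h+\min\{2,32\rho/n\}$ for $\theta\in I$.*

*(d) Every interval bisected during its refinement is $\gamma$-curved.*

**Lemma 3.** *Let $D_h=1+\min\{h^{-1/2},(mh^2)^{-1/3}\}$. While the run is accurate, $O(\Lambda^2D_h)$ segments of scale $h$ are created, and their markup sets have total size $O(\Lambda^2/h)$.*

## 4 Perturbation in Exploration Rounds

A uniform price on $[0,1]$ is declined with probability $u$, as used in [1], [9]. We turn this observation into confidence widths that hold for adversarial records.

The collector keeps a matrix $\hat\Psi$ and a vector $\hat y$, initially $\beta I_d$ and $0$, where
$$\beta=C_0\kappa\sqrt{dn_0\Lambda},\qquad n_0=2\alpha T+\ln T.$$
He sets
$$\hat w=\hat\Psi^{-1}\hat y,\qquad\omega(x)=\|\hat\Psi^{-\top}x\|_2,\qquad r(x)=2W\beta\,\omega(x).$$
Let $z=\hat\Psi^{-\top}x/\omega(x)$, with $z=0$ if $x=0$.

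**Stage I: Offer.** The collector publishes a standard Gaussian matrix $G\in\mathbb R^{d\times(d+1)}$. With private probability $1/m$, the app offers a uniform price on $[0,1]$. Otherwise it offers the default markup.

**Stage II: Report.** After a uniform offer, the app forms $M=z\,(x^\top,1-a)$ and
$$Y=\frac{m\|M\|_F}{\sqrt2}\,\mathrm{sgn}\langle G,M\rangle .$$
After a default offer, it sets $Y=0$. It sends $b=\mathrm{Bit}_\kappa(Y)$. The collector adds $\hat M=\sqrt\pi\,\kappa bG$ to $(\hat\Psi,\hat y)$. The matrix $\hat\Psi$ remains invertible almost surely.

**Lemma 4.** *Let $N$ be the running sum of $\hat M-z(x^\top,u)$ over exploration rounds. With probability $1-O(1/T)$, at all times,*
$$\|N\|_{\rm op}\le\beta/8\quad\text{and}\quad\sigma_{\min}(\hat\Psi)\ge\beta/2.\tag{4}$$
*Whenever (4) holds, so does (1). The sum of $r(x_t)$ over exploration rounds that begin before (4) first fails is at most $4W\beta d\ln(1+T)$.*

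## 5 Perturbation in Exploitation Rounds

Each open segment divides $S$ into $B=\lceil|S|/m\rceil$ blocks of at most $m$ markups. Independently for each segment, the collector publishes:

- a uniformly chosen block $s_1<\dots<s_k$;
- a uniformly chosen level $j\in\{0,\dots,\Lambda-1\}$;
- independent uniform signs $\sigma_0,\dots,\sigma_m$.

For $0\le q\le k$ and $1\le i\le k+1$, define
$$\tau(q)=\sigma_{\lfloor q/2^j\rfloor},\qquad
\phi_i=\begin{cases}\Lambda\,\sigma_{\lfloor i/2^j\rfloor-1}&\text{if }\lfloor i/2^j\rfloor\text{ is odd},\\0&\text{otherwise}.\end{cases}$$

**Stage I: Offer.** The app uses the block of its own segment. It privately offers each *test markup* $s_i$ with probability $1/m$, and the default markup with the remaining probability.

**Stage II: Report.** The app sends $b=\mathrm{Bit}_\kappa(Y)$, where
$$Y=\begin{cases}\tau(k)+m\,a\,(\tau(i-1)-\tau(i))&\text{after testing }s_i,\\ \tau(k)&\text{after a default offer}.\end{cases}$$

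**Lemma 5.** *Let $q$ be the number of prices among $p(s_1),\dots,p(s_k)$ that lie below the owner's cost. Then $|Y|\le2m+1$, and the mean of $Y$ over the private offer is exactly $\tau(q)$.*

The report is thus a randomized response about $q$, although the app makes one offer and generally does not learn $q$.

**Decoding.** In every open segment, the collector adds $\kappa b\phi_{k+1}$ to $\hat n$. For each $i\le k$, he adds $B\kappa b\phi_i$ to $\hat A_{s_i}$.

**Lemma 6.** *With probability $1-O(1/T)$, (3) holds for all segments at all times.*

## 6 Theoretical Analysis

**Learning performance.** The preceding lemmas combine as follows.

**Lemma 7.** *For all parameters in Table 1, POSE has regret*
$$R(T)=\tilde O\Big(T\Delta+\kappa\sqrt T\Big[D_\Delta+\sqrt{\tfrac{D_\Delta}{m\Delta}}\Big]+\frac{\alpha T}{m}+W\kappa d^{3/2}\sqrt{T/\alpha}\Big).$$

Write
$$\mathcal R(T,\epsilon)=\min\{T,\;T^{5/7}\epsilon^{-2/7}+T^{7/10}\epsilon^{-2/5}+T^{1/2}\epsilon^{-1}\}.$$

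**Theorem 1.** *There is a polynomial-time $\epsilon$-LDP mechanism with one-bit messages and*
$$R(T)=\tilde O\big(\mathcal R(T,\epsilon)+dW^{2/3}T^{2/3}\epsilon^{-1/3}+d^{3/2}WT^{1/2}\epsilon^{-1}\big).$$
*For fixed $d$ and $W$, its regret is $\tilde O(\mathcal R(T,\epsilon))$.*

**Theorem 2.** *Every $\epsilon$-LDP mechanism has $R(T)=\Omega(\mathcal R(T,\epsilon))$ on some instance. The instance can have one i.i.d. feature, known $w^*=1$, values $v_t=1$, and a noise density bounded by $4$.*

Thus the minimax regret is $\tilde\Theta(\mathcal R(T,\epsilon))$ for fixed $d$ and $W$. Its three terms dominate, respectively, when $\epsilon\ge T^{-1/8}$, when $T^{-1/3}\le\epsilon\le T^{-1/8}$, and when $T^{-1/2}\le\epsilon\le T^{-1/3}$. The hard instances admit regret $\tilde O(T^{2/3})$ without privacy [2], so the larger exponent is caused by privacy.

**Theorem 3.** *For fixed $d$ and $W$, the minimax regret of outcome $\epsilon$-LDP mechanisms is $\tilde\Theta(\min\{T,T^{5/7}\epsilon^{-4/7}\})$.*

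The exponent $5/7$ is the same under both definitions, but the dependence on the budget differs. At $\epsilon=T^{-1/4}$, for example, the two rates are $T^{4/5}$ and $T^{6/7}$.

**Privacy protection.** In Theorem 1, the realized offer is one of the mechanism's private coins and must stay on the device. Settlement through Proposition 1 respects this requirement.

**Truthfulness.** An owner trades once, and her price does not depend on her answer. Her expected payoff is $a(p-c)$. Accepting exactly when $p\ge c$ is therefore optimal and gives a nonnegative expected payoff.

**Discussion.** We assume a common budget and an app that runs the protocol on the true record. Owners who decline also send a private report. Trades follow true decisions, whereas [1] executes perturbed decisions and counts regret over bundled records, so the two regret measures are not identical. Our lower bounds concern posted prices; menus can reveal more than a single answer does [10]. We do not claim optimal dependence on $d$, $W$ or the logarithms.

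## 7 Related Work

### 7.1 Pricing Data

Purchasing data whose cost is correlated with its content was studied in [11], [12], [13] with a trusted party. Learning prices under LDP in such a market was proposed in [1].

Without privacy, Tullii et al. [2] obtain regret $\tilde O(T^{2/3})$ for Lipschitz $F$, and we adopt their idea of sharing a markup grid across records. Xu and Wang [3] obtain this rate for arbitrary bounded noise and stochastic features. Our shift by $h$ is in the spirit of their one-sided pricing rule. Adaptive partitioning of contexts appears in [14]. Hidden bumps and the associated change of measure come from [4], [15]. Our lower bound adds a tradeoff between the information gained about a bump and the profit lost by directing owners to it.

### 7.2 Differentially Private Learning

The closest LDP pricing results are the rate $d\sqrt T/\epsilon$ for generalized linear demand [5] and the rate $T^{(d+1)/(d+2)}\epsilon^{-2/(d+2)}$ for nonparametric, strongly concave revenue [6]. Richard [7] determines the regret of tabular contextual bandits under outcome LDP, also using publicly drawn actions for every context. Chen and Rakhlin [16] give a general framework for private decision making.

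Several of our tools are known. The normalization in Section 4 follows the information-weighted regression of [17], and its sign report is a public-coin form of the sampler in [18]. Dyadic encodings are standard for private range queries [19]. Private offers are a form of amplification by sampling [20]. Lemma 5 additionally uses the monotonicity of an owner's answers, which lets $m$ test prices share one budget.

## 8 Conclusions

We determined the regret of posted-price data markets with an unknown cost distribution under LDP, up to logarithmic factors, for fixed dimension and norm bound and for every horizon and budget $\epsilon\le1$. Privacy raises the exponent from $2/3$ to $5/7$. Drawing offers privately gives a polynomial improvement in $1/\epsilon$ over every mechanism that privatizes the realized offer and decision.

## Appendix: Proofs

### A. Lemma 1 and Proposition 1

In Lemma 1, each output has probability between $(1-y_0/\kappa)/2$ and $(1+y_0/\kappa)/2$. The ratio of these bounds is at most $1+1/\lceil1/\epsilon\rceil\le e^\epsilon$. If $|Y|\le y_0$, the same bounds hold conditionally on $(x,v,p,a)$.

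For Proposition 1, let $Z$ be the appended output. Let $k(E)$ be the infimum, over $(x,v,p,a)$, of the probability that $Z\in E$. For either value $b_0$,
$$k(E)\Pr[b=b_0\mid x,v,c]\le\Pr[b=b_0,Z\in E\mid x,v,c]\le e^{\epsilon'}k(E)\Pr[b=b_0\mid x,v,c].$$
Every event for $(b,Z)$ is a disjoint union of two events of this form. ∎

### B. Lemma 2

For $n\ge1$, put $\bar F(s)=A_s/n$, which lies in $[F(s),F(s+h)]$. If $n\ge2\rho$, then $\hat n\ge n/2$ and $|\hat A_s-\bar F(s)\hat n|\le2\rho$. Hence $|\hat F(s)-\bar F(s)|\le4\rho/n$, a bound that is trivial when $n<2\rho$. All markups are at least $-1$. With $\delta=16\rho/n$, we therefore have
$$g_s-\delta\le\hat g_s\le g_{s+h}+h+\delta\quad\text{on }[-3,3].\tag{5}$$

Part (c) follows from (a). Indeed, (5) gives
$$g_{s^\circ}(\theta)\ge\hat V(\theta)-h-\delta\ge V(\theta)-(\Lambda+1)h-2\delta,$$
and $V\le2$ on $[-1,1]$.

We prove the other parts by induction. Rounding a markup upward by at most $h$ reduces $g_s$ by at most $h$. This gives (a) for the initial segment, and $V\le2$ gives (b).

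When a segment is refined, $n\ge16\rho/\gamma$ and $\Lambda h<\gamma$. By (5) and (a),
$$g_s-\gamma\le\hat g_s\le g_{s+h}+2\gamma\ \text{ on }[-3,3],\qquad|\hat V-V|\le2\gamma\ \text{ on }I.\tag{6}$$

Let $P$ be a child interval and $\theta\in P$. A maximizer $s$ of $g_s(\theta)$ over $S$ satisfies $\hat g_s(\theta)\ge V(\theta)-2\gamma\ge\hat V(\theta)-4\gamma$, so it belongs to $S(P)$. Since $g_{s+h}\ge g_s-h$, the child satisfies (a).

For any $s\in S(P)$, the stopping rule and (6) give
$$g_{s+h}\ge\hat g_s-2\gamma\ge\hat V-19\gamma\ge V-21\gamma\quad\text{on }P.$$
This is (b) at depth $l+1$.

Finally, suppose that $P$ is bisected because of $s$, and put $\Phi=V-\hat g_s$. By (6), there are $\theta_0,\theta_1\in P$ with $\Phi(\theta_0)\le6\gamma$ and $\Phi(\theta_1)>15\gamma$. Also $\Phi(2\theta_0-\theta_1)\ge-2\gamma$. Since $\hat g_s$ is convex,
$$V(\theta_1)+V(2\theta_0-\theta_1)-2V(\theta_0)>15\gamma-2\gamma-12\gamma=\gamma.$$
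The left side equals $\int(|\theta_1-\theta_0|-|y-\theta_0|)_+\,d\mu(y)$, which is at most $|P|\mu(3P)$. This proves (d). ∎

### C. Lemma 3

We first prove two facts for $1/T\le\gamma\le1$.

*Fact 1: There are $O(\gamma^{-1/2})$ $\gamma$-curved intervals.* The tripled dyadic intervals of a given length cover each point at most three times. Thus at most $\min\{2/\lambda,3\lambda/\gamma\}$ intervals of length $\lambda$ are curved. Summing over dyadic $\lambda$ proves the fact.

*Fact 2: For each $s$, only $O(\Lambda)$ $\gamma$-curved intervals contain a point where $V-g_s\le42\gamma$.* The function $g_s$ is the maximum of two affine functions below $V$, so it suffices to treat one such function $f$. The set $\{\theta\in[-1,1]:V-f\le42\gamma\}$ is empty or an interval $[a,b]$. On it, the convex function $V-f$ takes values in $[0,42\gamma]$. Its one-sided slopes on $[a+\lambda,b-\lambda]$ therefore have absolute value at most $42\gamma/\lambda$, and
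$$\mu([a+\lambda,b-\lambda])\le84\gamma/\lambda.$$
At most $252$ curved intervals $P$ of length $\lambda$ have $3P\subseteq[a+\lambda,b-\lambda]$. Only $O(1)$ intervals of that length meet $[a,b]$ without this containment. Curved intervals have length in $[\gamma,2]$, which leaves $O(\Lambda)$ lengths.

Now fix a scale and a depth. The segments of this depth have disjoint intervals. By Lemma 2(d), each interval is either $[-1,1]$ or half of a $\gamma$-curved interval. By Fact 1, there are $O(\gamma^{-1/2})$ such segments. By Lemma 2(b) and Fact 2, each markup belongs to $O(\Lambda)$ of them. At most $3/h$ markups occur at this depth, so
$$\sum|S|=O(\Lambda/h).$$

A non-final segment has $|S|>m\Lambda h/\gamma$ and $\gamma>h$. Using $\min\{a,b\}\le a^{2/3}b^{1/3}$, the number of non-final segments at this depth is
$$O\big(\min\{\gamma^{-1/2},\gamma/(mh^2)\}\big)=O(D_h).$$
Each has $O(\Lambda)$ children, by Lemma 2(b), Lemma 2(d) and Fact 2. Summing over at most $\Lambda$ depths completes the proof. ∎

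### D. Lemma 4

*Concentration.* For $M\ne0$,
$$\mathbb E[\mathrm{sgn}\langle G,M\rangle\,G]=\sqrt{2/\pi}\,M/\|M\|_F.$$
Hence the conditional mean of $\hat M$, given the past and $(x,v)$, is $z(x^\top,u)$. Let $H$ be a matrix determined before the round's coins, with $\|H\|_F\le1$. Then $|\langle H,\hat M\rangle|=\sqrt\pi\kappa|\langle H,G\rangle|$, so the centered version of $\langle H,\hat M\rangle$ is conditionally $O(\kappa)$-sub-Gaussian.

A Chernoff bound shows that there are at most $n_0$ exploration rounds, except with probability $1/T$. By the sub-Gaussian Azuma inequality and the choice of $\beta$, any fixed family of $\exp(O(d\Lambda))$ martingales with the above increments stays within $\beta/16$ during the first $n_0$ exploration rounds, except with probability $1/T$.

Apply this to $H=yq^\top$, with $y$ and $q$ in $1/4$-nets of the unit spheres. The operator norm is at most twice the maximum over the nets, so $\|N\|_{\rm op}\le\beta/8$.

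*The smallest singular value.* Fix a unit vector $q\in\mathbb R^d$. Before an exploration round, put $\zeta=\hat\Psi q/\|\hat\Psi q\|$. The update increases $\|\hat\Psi q\|$ by at least $\zeta^\top\hat M\binom q0$. The conditional mean of this quantity is zero if $x=0$, and otherwise is
$$(\zeta^\top z)(x^\top q)=\frac{(x^\top q)^2}{\omega(x)\|\hat\Psi q\|}\ge0.$$
The concentration bound thus gives $\|\hat\Psi q\|\ge3\beta/4$ at all times, for every $q$ in a $1/(12T)$-net. Since $\|\hat\Psi\|_{\rm op}\le9\beta/8+T\le3\beta T$, we obtain $\sigma_{\min}(\hat\Psi)\ge\beta/2$.

*Validity of the widths.* We have
$$\hat\Psi w^*-\hat y=\beta w^*+N\binom{w^*}{-1}.$$
Under (4), this vector has norm at most $2W\beta$. Taking its inner product with $\hat\Psi^{-\top}x$ proves (1).

*Sum of the widths.* Let $\Psi=\beta I_d+\sum zx^\top$, summed over past exploration rounds. Under (4), $\|\hat\Psi-\Psi\|_{\rm op}\le\beta/8$ and $\sigma_{\min}(\Psi)\ge3\beta/8$. Since $x^\top=\omega(x)z^\top\hat\Psi$,
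$$\frac{\det(\Psi+zx^\top)}{\det\Psi}=1+\omega(x)\,z^\top\hat\Psi\Psi^{-1}z\ge1+\tfrac23\omega(x)\ge e^{\omega(x)/2}.$$
The last step uses $\omega(x)\le2/\beta\le1$. The determinant starts at $\beta^d$ and never exceeds $(\beta+T)^d$. Hence $\sum\omega(x_t)\le2d\ln(1+T)$ over the rounds in question. ∎

### E. Lemmas 5 and 6

The bound $|Y|\le2m+1$ is immediate. The prices $p(s_i)$ are nondecreasing, so the owner accepts the $i$th exactly when $i>q$. The mean of $Y$ therefore telescopes:
$$\tau(k)+\sum_{i=q+1}^k\big(\tau(i-1)-\tau(i)\big)=\tau(q).$$
This proves Lemma 5.

Averaging over the level and the signs gives $\mathbb E\phi_i=0$ and
$$\mathbb E[\phi_i\tau(q)]=\sum_{j=0}^{\Lambda-1}\mathbf 1\big\{\lfloor i/2^j\rfloor\text{ is odd and }\lfloor q/2^j\rfloor=\lfloor i/2^j\rfloor-1\big\}=\mathbf 1\{q<i\}.$$
Indeed, $i,q<2^\Lambda$, and only the highest binary digit in which they differ can contribute.

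In the owner's segment, the increments of $\hat n$ and $\hat A_s$ thus have conditional means $1$ and $F(s+e)$. In any other segment, the public coins are independent of $b$, so the means are zero. Each increment has magnitude at most $B\kappa\Lambda$ and conditional second moment at most $B\kappa^2\Lambda^2$.

Freedman's inequality [21] states that a martingale starting at zero, with increments bounded by $b_0$ and total conditional variance at most $v_0$, ever exceeds $\lambda$ in absolute value with probability at most $2\exp(-\lambda^2/(2v_0+2b_0\lambda))$. Since $B\le3T$, taking $\lambda=\rho$ makes this smaller than any prescribed inverse power of $T$ when $C_0$ is large. Apply it to each counter from its creation, and take a union bound over the polynomially many counters. ∎

### F. Lemma 7 and the upper bounds

Every round has regret at most $2$. By Lemmas 4 and 6, rounds that begin after (3) or (4) has failed contribute $O(1)$ in expectation. We sum only over the remaining rounds. Uniform offers contribute at most $2\alpha T/m$. By (2) and Lemma 2, the regret of the other offers has three parts.

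*Discretization.* Each round contributes $O(\Lambda h_t)$, where $h_t\le\Delta+4r(x_t)$. The width is determined before the exploration coin is tossed. Lemma 4 therefore gives
$$\mathbb E\sum_t r(x_t)\le\frac{4W\beta d\ln(1+T)}{\alpha}=\tilde O\big(W\kappa d^{3/2}\sqrt{T/\alpha}\big).$$

*Default offers.* These contribute at most a further $\min\{2,32\rho/n\}$ per round. Over the exploitation rounds of one segment, $n$ takes the values $0,1,2,\dots$, so the sum is $O(\Lambda\rho)$. This term is also determined before the coin. As $\alpha\le1/2$, including exploration rounds at most doubles its expected total.

*Test offers.* These contribute at most a further $42\gamma\min\{1,|S|/m\}$ per exploitation round. In a final segment, this is $O(\Lambda h)$ and is absorbed by the first part. A non-final segment serves at most $18\rho/\gamma+1$ exploitation rounds, so it contributes $O(\rho)$.

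Finally, $\rho=\tilde O(\kappa\sqrt T(1+\sqrt{|S|/m}))$. By Lemma 3 and Cauchy–Schwarz, the sum of $\rho$ over the segments of all scales is
$$\tilde O\Big(\kappa\sqrt T\big[D_\Delta+\sqrt{D_\Delta/(m\Delta)}\big]\Big).$$
This proves Lemma 7.

For both upper bounds, choose $\alpha=\min\{1/2,\ d(W^2\kappa^2m^2/T)^{1/3}\}$. The last two terms of Lemma 7 become
$$O\big(d(W\kappa T)^{2/3}m^{-1/3}+d^{3/2}W\kappa\sqrt T\big).\tag{7}$$

*Theorem 1.* Take $m=\lceil1/\epsilon\rceil$ and $\kappa=2m+1$. If $m^2>T$, then $\mathcal R(T,\epsilon)\ge T/2$, and making no offers suffices. Otherwise, let $\Delta$ be the least power of two that is at least
$$\max\{(m/T)^{2/7},\ m^{2/5}T^{-3/10},\ mT^{-1/2}\}.$$
These three lower bounds on $\Delta$ give, respectively,
$$\sqrt{mT}\,\Delta^{-3/4}\le T\Delta,\qquad m\sqrt T(m\Delta^2)^{-1/3}\le T\Delta,\qquad m\sqrt T\le T\Delta.$$
Hence the second term of Lemma 7 is $O(T\Delta)=O(\mathcal R(T,\epsilon))$. Together with (7), this is the stated bound. For fixed $d$ and $W$, (7) is also $O(T\Delta)$, since $(m/T)^{1/3}\le(m/T)^{2/7}$.

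In an exploration round, $|Y|\le m$ and $Y\neq0$ with probability at most $1/m$. In an exploitation round, Lemma 5 applies. In both cases $|\mathbb E[Y\mid x,v,c]|\le1$ for all public coins, so Lemma 1 gives $\epsilon$-LDP.

*Upper bound in Theorem 3.* Take $m=1$ and $\kappa=3(2\lceil1/\epsilon\rceil+1)$. Then $|Y|\le3$, so Lemma 1 gives outcome $\epsilon$-LDP. If $\kappa^2>T$, make no offers. Otherwise, round $(\kappa^2/T)^{2/7}$ up to a power of two $\Delta$. Lemma 7 and (7) give $\tilde O(T^{5/7}\kappa^{4/7})$ for fixed $d$ and $W$. ∎

### G. The lower bounds

*Step 1: Instances.* Fix an integer $J\ge2$ and put $\ell=1/(8J)$. For $1\le i\le J$, let
$$s_i=(i-1)\ell,\qquad\theta_i=\tfrac14+2s_i,\qquad x^{(i)}=1-\theta_i.$$
Each owner has a uniformly random class $i$, feature $x^{(i)}$ and value $1$, and $w^*=1$. In this section, the markup of a price $p$ is $p-x^{(i)}$.

Let $F_0$ be the uniform distribution function on $[-1/4,1/4]$. On that interval,
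$$(\theta_i-s)F_0(s)=V_i-2(s-s_i)^2,\qquad V_i=2(s_i+\tfrac14)^2,$$
and no markup outside it earns more than $V_i$.

Divide *window* $j$, the interval $(s_j,s_j+\ell/4)$, into $J$ *cells* of width $2\ell^2$. For a cell $C$, let $\psi_C$ be the continuous function that vanishes outside $C$ and has slopes $2,-2,2$ on its first quarter, middle half and last quarter. Then $\max\psi_C=\max|\psi_C|=\ell^2$ and $\int\psi_C=0$.

Independently for each window, do nothing with probability $1/2$, and otherwise add the bump $\psi_C$ of a uniformly chosen cell to $F_0$. The resulting $F$ has mean zero and density at most $4$. All costs lie in $[1/4,1]$.

For every such $F$, class $i$ can earn $V_i$ at $s_i$. A markup in window $j\ne i$ is at distance at least $\frac34|i-j|\ell$ from $s_i$, and a bump adds at most $\ell^2/2$ to its profit. It therefore earns at most
$$V_i-\tfrac98(i-j)^2\ell^2+\tfrac12\ell^2\le V_i-\tfrac12(i-j)^2\ell^2.\tag{8}$$
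If window $i$ has a bump in $C$, its peak has margin $\theta_i-s\ge1/5$ and earns at least $V_i-\ell^2/8+\ell^2/5$. Every markup outside $C$ earns at most $V_i$. Thus
$$\text{class $i$ has regret at least $\ell^2/16$ at every markup outside }C.\tag{9}$$

*Step 2: Low regret limits testing.* Let $\pi_{t,i}(C)$ be the probability that the rule of round $t$ offers class $i$ a markup in $C$. For $C$ in window $j$, put
$$y_t(C)=\sum_i\big(1+(i-j)^2\big)\pi_{t,i}(C).$$
By (8), $\sum_Cy_t(C)\le J+2J\,\mathrm{reg}_t/\ell^2$, where $\mathrm{reg}_t$ is the conditional expected regret of that round.

We will show that the regret, averaged over instances, is $\Omega(T\ell^2)$. We may assume that it is at most $T\ell^2/2$, so $\mathbb E\sum_{t,C}y_t(C)\le2JT$. Let a bar denote the following average: choose $t$ and one of the $J^2$ cells uniformly, and take the expectation conditional on that cell's window having no bump. The condition has probability $1/2$, so
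$$\bar y\le4/J.\tag{10}$$

*Step 3: Information in one message.* Fix the published rules, a cell $C$ in window $j$, and the other windows. We omit the index $t$. Let $\nu_0$ be the message law when window $j$ has no bump, and $\nu$ the law when its bump is in $C$. Then $\nu-\nu_0=J^{-1}\sum_i\Gamma_i$, where
$$\Gamma_i(E)=\int Q(E\mid x^{(i)},1,x^{(i)}+\xi)\,\psi_C'(\xi)\,d\xi.$$
The positive and negative parts of $\psi_C'$ each have mass $2\ell^2$. Since $\nu$ is a mixture of the laws $Q(\cdot\mid x,v,c)$, LDP gives
$$|\Gamma_i(E)|\le2\ell^2(e^\epsilon-1)\nu(E)\le4\ell^2\epsilon\,\nu(E).$$
Thus $f_i=d\Gamma_i/d\nu$ satisfies $|f_i|\le4\ell^2\epsilon$.

The cost affects the message only through the answer. Hence
$$\Gamma_i=\int\psi_C(p-x^{(i)})\big[K(\cdot\mid x^{(i)},1,p,1)-K(\cdot\mid x^{(i)},1,p,0)\big]\,\pi(dp\mid x^{(i)},1),\tag{11}$$
and $\|f_i\|_{L_1(\nu)}\le2\ell^2\pi_i(C)$. The two bounds give $\|f_i\|_{L_2(\nu)}^2\le16\ell^4\epsilon\min\{\epsilon,\pi_i(C)\}$. Since KL divergence is at most $\chi^2$ divergence,
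$$\mathrm{KL}(\nu_0\|\nu)\le\Big\|\frac1J\sum_if_i\Big\|_{L_2(\nu)}^2\le\frac{16\ell^4\epsilon}{J^2}Z,\qquad Z=\Big(\sum_i\sqrt{\min\{\epsilon,\pi_i(C)\}}\Big)^2.\tag{12}$$

*Step 4: The three regimes.* Clearly $Z\le J^2\epsilon$. Cauchy–Schwarz and $\sum_{k\in\mathbb Z}(1+k^2)^{-1}<4$ give $Z\le4y(C)$. For $L\ge1$, splitting the sum at $|i-j|=L$ gives
$$Z\le\big(3L\sqrt\epsilon+\sqrt{4y(C)/L}\big)^2\le18L^2\epsilon+8y(C)/L.$$
Take $L=(J\epsilon)^{-1/3}$ if $J\epsilon\le1$. If $J\epsilon>1$, note that $J^{-1}\le\epsilon^{1/3}J^{-2/3}$. In both cases, (10) yields
$$\bar Z\le50\min\{J^{-1},\ \epsilon^{1/3}J^{-2/3},\ J^2\epsilon\}.$$

Apply the chain rule to (12). Averaged over $C$ and the other windows, the KL divergence from the transcript law without the bump to the law with it is at most
$$\frac T5\min\{\epsilon J^{-7},\ \epsilon^{4/3}J^{-20/3},\ \epsilon^2J^{-4}\}.$$
Choose
$$J=2\Big\lceil\min\{(T\epsilon)^{1/7},\ T^{3/20}\epsilon^{1/5},\ (T\epsilon^2)^{1/4}\}\Big\rceil.$$
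The average divergence is then at most $1/80$. By Pinsker's and Jensen's inequalities, the average total variation distance is below $1/4$.

*Step 5: Regret.* For $C$ in window $j$, let $H(C)=T^{-1}\sum_t\pi_{t,j}(C)$. This is a $[0,1]$-valued function of the transcript, and its sum over the cells of the window is at most one. Without a bump in that window, its average expectation is at most $1/J$. With the bump in $C$, its average expectation is therefore at most $1/J+1/4\le3/4$. By (9), the average regret is at least
$$\frac12\cdot\frac14\cdot\frac{T\ell^2}{16}=\Omega(T/J^2)=\Omega(\mathcal R(T,\epsilon)).$$
This proves Theorem 2.

*Lower bound in Theorem 3.* Under outcome LDP, the bracket in (11) assigns each event $E$ a value of magnitude at most $2\epsilon\,\nu(E)$. Hence $|f_i|\le2\epsilon\ell^2\pi_i(C)$, and
$$\mathrm{KL}(\nu_0\|\nu)\le4\epsilon^2\ell^4J^{-2}\Big(\sum_i\pi_i(C)\Big)^2.$$
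With $C$ ranging over one window, Cauchy–Schwarz and $\sum_C\pi_i(C)\le1$ give
$$\sum_C\Big(\sum_i\pi_i(C)\Big)^2\le\Big(\sum_{i,C}\pi_i(C)\Big)^2\le4\sum_Cy(C).$$
By (10), the average transcript divergence is at most $T\epsilon^2J^{-7}/64$. Take $J=2\lceil(T\epsilon^2)^{1/7}\rceil$ and repeat Step 5. The regret is $\Omega(\min\{T,T^{5/7}\epsilon^{-4/7}\})$. ∎
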